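\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newtheorem{Th}{\bf THEOREM}[section]
\newtheorem{Def}{\bf DEFINITION}[section]
\newtheorem{Pro}{\bf PROPOSITION}[section]
\newtheorem{St}{\bf STATEMENT}[section]
\newtheorem{Rq}{\bf REMARK}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bd}{\boldsymbol\partial}
\newcommand{\cco}{\overline{\rm co}\,}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\sl Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The closed set-valued gradient\\ and the mean value inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samborski's theorem says that the classical gradient has a closure in a metric space of almost everywhere continuous maps, and that this closure is linear, obeys the Leibniz rule and agrees at every point with Clarke's gradient. We give a short elementary proof, valid on every bounded open set. The graph of the closure is described by a mean value inequality. Its domain therefore consists exactly of the bounded locally Lipschitz functions whose gradient has a bounded, almost everywhere continuous representative, and the rules of calculus reduce to the classical ones.
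\end{abstract}

{\bf Key words}: Clarke's gradient, closed operator, Lipschitz envelopes, smooth approximation.

{\bf AMS Subject Classification}: 26A24, 46E05, 49J52, 54C60.

\setcounter{section}{-1}
\section{Introduction.}

Clarke's gradient $\partial_C$ \cite{Cl} is not additive point by point. The functions $|x|$ and $-|x|$ both have gradient $[-1,1]$ at the origin, while their sum has gradient $\{0\}$. Samborski \cite{S} restores additivity by adding the derivatives as equivalence classes and only afterwards filling in the jumps. He puts metrics on two spaces of such classes, $C_{cm}$ and $C_{ae}$, associated with category and with measure, and extends the classical gradient by closure. His main theorem \cite[Theorem 4.1]{S} states that the resulting operator $\bd$ in $C_{ae}$ is linear, satisfies the Leibniz rule and has the same values as $\partial_C$.

The difficulty is that addition is discontinuous in these spaces, so approximations of $f$ and $g$ cannot simply be added. In \cite{S} the directional derivatives are approximated from opposite sides and then integrated, locally and one direction at a time. Products are reduced to sums by a chain rule and logarithms. The existence of $\bd$ and its comparison with $\partial_C$ rest on quoted results about quasicontinuous functions and subderivatives. We know of no other proof of the theorem.

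We instead determine the graph of $\bd$. In both spaces, $\bd f=F$ means exactly that
$$f(y)-f(x)\le \max_{a\in F[B]}\langle a,y-x\rangle$$
whenever $x,y$ lie in a ball $B$ contained in the open set. Here $F[B]$ is the closed convex hull of the values of $F$ at its continuity points in $B$. The inequality is necessary because the mean value theorem passes to the limit. It is sufficient because it allows us to mollify $f$. In $C_{ae}$ it says that $f$ is locally Lipschitz with gradient $F$ almost everywhere, a condition plainly preserved by sums and products. Thus no two approximating sequences are ever added.

We use the definitions of \cite{S} and none of its results. In particular, the completeness of the two spaces is neither needed nor reproved. The only estimate that takes some work is Proposition 2.1, which requires no regularity of the boundary. Along the way we obtain \cite[Theorem 3.1 i)]{S}, the part of the theory that holds in $C_{cm}$. The Appendix shows that the domain in $C_{cm}$ is neither a subspace nor a sublattice. Hence \cite[Theorem 3.1 ii)]{S}, which plays no part in the main theorem, is false as stated. We prove the lattice property in $C_{ae}$.

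The closest earlier work is that of Borwein and Moors \cite{BM} on essentially smooth functions, that is, locally Lipschitz functions whose Clarke gradient is a single point almost everywhere. They proved that this class is stable under algebraic and lattice operations. Our description identifies the domain of $\bd$ with the members of their class that are bounded and have bounded gradient. Gluing mollifications by a partition of unity is the device of Meyers and Serrin \cite{MS}. Smooth approximation with control of Clarke's gradient was studied by Czarnecki and Rifford \cite{CR} and by Edalat \cite{E}. Approximation of set-valued maps by graphs of continuous functions goes back to Cellina, see \cite{B}. What has to be added here is convergence in Samborski's metrics, which involve all Lipschitz envelopes at once.

\section{Preliminaries and Notations.}

Throughout, $X\subset\R^n$ is a nonempty bounded open set, $D=\diam X$ and $d(x)=\dist(x,\R^n\setminus X)$. The function $d$ is $1$-Lipschitz and $0<d\le D$ on $X$. Balls $B(x,\delta)$ are open, $[x,y]$ is a segment, and $\cco$ is the closed convex hull. The classical gradient is $\partial$. For a locally Lipschitz $f$ with set of differentiability points ${\cal D}(f)$,
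$$\partial_Cf(x)=\bigcap_{\delta>0}\cco\{\partial f(y)\mid y\in{\cal D}(f)\cap B(x,\delta)\}.$$
(The hulls in \cite{S} are written without the bar. They have to be read as closed, since the values there are compact sets.)

For bounded continuous $\varphi,\psi:X\to\R$, let $h(\varphi,\psi)$ be the Hausdorff distance between the closures of their graphs. If both are $k$-Lipschitz, then
$$h(\varphi,\psi)\le\sup_X|\varphi-\psi|\le(k+1)\,h(\varphi,\psi).\eqno(1.1)$$

An operator between metric spaces is {\sl preclosed} if the closure of its graph is the graph of a single-valued operator, called its {\sl closure}.

\section{Spaces $C_{cm}$ and $C_{ae}$.}

\begin{Def}
$C_{cm}(X,\R^m)$ consists of the bounded maps $X\to\R^m$ whose continuity points form a comeager set, modulo equality on a comeager set. Replacing comeager sets by sets of full measure gives $C_{ae}(X,\R^m)$. Algebraic and lattice operations are performed on representatives.
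\end{Def}

We use one letter for a class and a chosen representative. A {\sl base} of $F$ is a dense subset $C$ of $X$ consisting of continuity points of $F$. For an open set $U$ meeting $X$ and for $x\in X$, put
$$F[U]=\cco F(C\cap U),\qquad F[x]=\bigcap_{\delta>0}F[B(x,\delta)].$$
These sets depend only on the class. Indeed, if $F$ is continuous at $y$, then $(y,F(y))$ is a limit of points $(z,F(z))$ with $z\in C$, and any two representatives agree on a common base. The set $F[x]$ is the {\sl value} of the class at $x$, written $F(x)$ in \cite{S}. At a continuity point $x$, the sets $F[B(x,\delta)]$ contain $F(x)$ and their diameters tend to $0$ with $\delta$.

Let $u$ be a real-valued class and $k\in\mathbb N$. A continuous function minorizes the class $u$ exactly when it does so on a base $C$. So the greatest $k$-Lipschitz minorant and the least $k$-Lipschitz majorant of $u$ are given by the classical formulas
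$$u_k^-(x)=\inf_{y\in C}\big(u(y)+k|x-y|\big),\qquad u_k^+=-(-u)_k^-.\eqno(2.1)$$
Suppose $|u|\le M$, where $M>0$. Letting $y\to x$ shows that $u_k^-(x)\le\max u[B(x,\delta)]\le M$ for every $\delta>0$. Hence the infimum may be restricted to the points $y$ with $k|x-y|<3M$, and
$$u_k^\pm(x)\in u[B(x,\delta)]\quad\hbox{if } k\delta\ge 3M.\eqno(2.2)$$

\begin{Def}
For real-valued classes $u,v$, in $C_{cm}$ and in $C_{ae}$ respectively,
$$s(u,v)=\sup_{k,\pm}h(u_k^\pm,v_k^\pm),\qquad
r(u,v)=\sup_{k,\pm}\Big(h(u_k^\pm,v_k^\pm)+\int_X|u_k^\pm-v_k^\pm|\,dx\Big).$$
The distance between vector-valued classes $F,G$ is the supremum, over unit vectors $\xi$, of the distance between $\langle F,\xi\rangle$ and $\langle G,\xi\rangle$.
\end{Def}

A dense set of all continuity points of a map is a dense $G_\delta$, and two maps that agree on a dense set agree at all common continuity points. Therefore $C_{ae}$ is naturally included in $C_{cm}$. The inclusion preserves the sets $F[U]$ and the envelopes (2.1), so $s\le r$. By (2.1) and (1.1), uniform convergence implies convergence in both metrics.

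\begin{Pro}
Let $F\in C_{cm}(X,\R^m)$ have a base $C$. For $0<\e<1/3$, let $G_\e:X\to\R^m$ be a continuous map such that
\begin{enumerate}[(a)]
\item $\dist\big(G_\e(y),F[B(y,\e^2d(y))]\big)\le\e$ for every $y\in X$;
\item for every $y\in C$ there is $z\in B(y,\e^2d(y))$ with $|G_\e(z)-F(y)|\le\e$.
\end{enumerate}
Then $s(G_\e,F)\to0$ as $\e\to0$. If $F\in C_{ae}(X,\R^m)$, then also $r(G_\e,F)\to0$.
\end{Pro}

\pf The number $M=1+\sup|F|$ bounds $F$ and $G_\e$. Put $u=\langle F,\xi\rangle$ and $v=\langle G_\e,\xi\rangle$, where $|\xi|=1$. Since $\xi$ can be replaced by $-\xi$, it suffices to compare $u_k^-$ with $v_k^-$, uniformly in $k$ and $\xi$.

\medskip
{\sl Small $k$.} We claim that
$$|u_k^-(x)-v_k^-(x)|\le5M\e\quad\hbox{if } k\e d(x)\le3M.\eqno(2.3)$$
Only points $y$ with $k|x-y|<3M$ matter in (2.1). Moving such a point within $B(y,\e^2d(y))$ changes $k|x-y|$ by at most
$$k\e^2d(y)\le\e^2\big(kd(x)+k|x-y|\big)\le3M\e+3M\e^2\le4M\e.$$
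By (a), $v(y)\ge\min u[B(y,\e^2d(y))]-\e$, which gives $u_k^-(x)\le v_k^-(x)+5M\e$. In the same way (b) gives $v_k^-(x)\le u_k^-(x)+5M\e$.

\medskip
{\sl Large $k$.} If $R\ge d(x)$ and $k\e R\ge3M$, then
$$u_k^-(x)\hbox{ and }v_k^-(x)\hbox{ lie within $\e$ of the interval }u[B(x,2\e R)].\eqno(2.4)$$
Indeed, for $y\in X\cap B(x,\e R)$ we have $d(y)<2R$, so $B(y,\e^2d(y))\subset B(x,2\e R)$. Now apply (a) and (2.2) with $\delta=\e R$.

\medskip
{\sl The integrals.} Put $B_x=B(x,2\e d(x))\subset X$. By (2.3), and by (2.4) with $R=d(x)$,
$$|u_k^-(x)-v_k^-(x)|\le5M\e+\diam F[B_x]\qquad(x\in X).$$
The right side is independent of $k$ and $\xi$, lower semicontinuous in $x$, and at most $4M$. If $F\in C_{ae}$, it tends to $0$ almost everywhere, so its integral tends to $0$.

\medskip
{\sl The graphs.} Fix $\eta>0$. Let $P$ be the set of pairs $(p,q)\in C\times C$ with $[p,q]\subset X$ and $|p-q|<\eta$. The triples $(p,F(p),F(q))$ form a bounded set. So there is a finite $P_0\subset P$ such that every $(p,q)\in P$ has a companion $(p',q')\in P_0$ with
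$$|p-p'|<\eta,\qquad|F(p)-F(p')|<\eta,\qquad|F(q)-F(q')|<\eta.$$
Take $\e$ so small that $5M\e<\eta$, $4D\e<\eta$, and $\e+\diam F[B(a,2\e D)]<\eta$ for each of the finitely many points $a$ occurring in $P_0$. These conditions do not involve $k$ or $\xi$.

Let $\varphi,\psi$ be $u_k^-,v_k^-$ in either order, and let $x\in X$. We show that $(x,\varphi(x))$ is within $6\eta$ of the graph of $\psi$. By (2.3) we may assume $k\e d(x)>3M$. Then (2.4) with $R=d(x)$ gives $p,q\in C\cap B_x$ with
$$u(p)-\eta<\varphi(x)<u(q)+\eta.$$
The pair $(p,q)$ belongs to $P$; let $(p',q')$ be its companion. By (2.4) with $R=D$, we have $|\psi-u|<\eta$ at $p'$ and at $q'$. Consequently
$$\psi(p')<\varphi(x)+3\eta,\qquad\psi(q')>\varphi(x)-3\eta.$$
The intermediate value theorem gives $x'\in[p',q']\subset X$ with $|\psi(x')-\varphi(x)|<3\eta$. Also $|x-x'|\le|x-p|+|p-p'|+|p'-x'|<3\eta$. Thus $h(u_k^-,v_k^-)\le6\eta$ for all $k$ and $\xi$.
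\eop

\section{Gradient in $C_{cm}(X,\R)$.}

Let $C^{1,0}$ be the set of bounded $C^1$ functions on $X$ with bounded gradient. We call a bounded continuous function $f$ a {\sl primitive} of $F\in C_{cm}(X,\R^n)$ if
$$f(y)-f(x)\le\max_{a\in F[B]}\langle a,y-x\rangle\quad\hbox{for every ball $B\subset X$ and all }x,y\in B.\eqno(3.1)$$
A class has at most one continuous representative, and we identify the two.

\begin{Th}
The operator $\partial$ from $C^{1,0}\subset C_{cm}(X,\R)$ to $C_{cm}(X,\R^n)$ is preclosed. Let $\bd$ be its closure and $\Delta_{cm}$ the domain of $\bd$.
\begin{enumerate}[i)]
\item Every $f\in\Delta_{cm}$ is locally Lipschitz, and $(\bd f)[x]=\partial_Cf(x)$ for every $x\in X$.
\item One has $f\in\Delta_{cm}$ and $\bd f=F$ if and only if $f$ is a primitive of $F$.
\end{enumerate}
\end{Th}

\pf We first list the properties of primitives. We then show that they are exactly the limits in question.

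\begin{St}
A primitive $f$ of $F$ is locally Lipschitz. At every continuity point $x$ of $F$ it is differentiable, with $\partial f(x)=F(x)$. For all $x\in X$ one has $\partial_Cf(x)=F[x]$.
\end{St}

\pf The first assertion follows from (3.1), since $F$ is bounded. If $F$ is continuous at $x$ and $y\ne x$ is near $x$, then (3.1), used for both orders of $x$ and $y$, gives
$$|f(y)-f(x)-\langle F(x),y-x\rangle|\le|y-x|\,\diam F[B(x,2|y-x|)]=o(|y-x|).$$
This is the second assertion. It shows that $F[B]\subset\cco\partial f({\cal D}(f)\cap B)$ for each ball $B\subset X$. Conversely, at a point $z\in{\cal D}(f)\cap B$, (3.1) gives $\langle\partial f(z),\xi\rangle\le\max_{a\in F[B]}\langle a,\xi\rangle$ for all $\xi$, that is, $\partial f(z)\in F[B]$. The two hulls are therefore equal. Intersect over the balls centred at $x$.
\eop

\begin{St}
If $f_j\in C^{1,0}$, $s(f_j,f)\to0$ and $s(\partial f_j,F)\to0$, then $f$ is a primitive of $F$.
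\end{St}

\pf By (1.1), convergence in $s$ implies uniform convergence of the envelopes for each fixed $k$. Choose a representative of $f$ and let $A$ be its set of continuity points. We have $(f_j)_k^-\le f_j\le(f_j)_k^+$, and $f_k^\pm\to f$ on $A$ by (2.2). Letting first $j\to\infty$ and then $k\to\infty$, we get $f_j\to f$ pointwise on $A$.

Let $B\subset X$ be a ball, let $x\ne y$ belong to $A\cap B$, and put $\xi=(y-x)/|y-x|$. The mean value theorem gives
$$f_j(y)-f_j(x)\le|y-x|\max_{[x,y]}\langle\partial f_j,\xi\rangle_k^+.$$
By (2.2), we can fix $k$ so large that $\langle F,\xi\rangle_k^+\le\max_{a\in F[B]}\langle a,\xi\rangle$ on the compact set $[x,y]\subset B$. Letting $j\to\infty$ proves (3.1) for points of $A$. In particular, $f|_A$ is Lipschitz in each ball contained in $X$, so it extends continuously to $X$. The extension is bounded, represents the same class and satisfies (3.1).
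\eop

\begin{St}
If $f$ is a primitive of $F$, there are $g_\e\in C^{1,0}$ such that $g_\e\to f$ uniformly and $s(\partial g_\e,F)\to0$ as $\e\to0$. If $F\in C_{ae}(X,\R^n)$, then also $r(\partial g_\e,F)\to0$.
\end{St}

\pf Fix $0<\e<1/3$ and a base $C$ of $F$. Let $(\theta_i)_{i\ge1}$ be a smooth partition of unity on $X$ whose supports $S_i\subset X$ are nonempty, compact and locally finite. Put $d_i=\e^2\min_{S_i}d$. The graph of $F$ is bounded, so there is a finite set $Z_i\subset C\cap S_i$ such that each $y\in C\cap S_i$ has a point $z\in Z_i$ with
$$|z-y|<d_i,\qquad|F(z)-F(y)|<\e/3.\eqno(3.2)$$
The union $Z$ of the $Z_i$ meets each $S_i$ in a finite set.

Near $S_i$, let $f_i$ be the convolution of $f$ with a smooth probability density supported in $B(0,\delta_i)$, where $0<\delta_i<d_i/2$. If $x\in S_i$ and $y$ is near $x$, averaging shows that $f_i$ satisfies (3.1) at $x,y$ with $B=B(x,2\delta_i)$. Hence
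$$\partial f_i(x)\in F[B(x,2\delta_i)]\subset F[B(x,\e^2d(x))]\qquad(x\in S_i).\eqno(3.3)$$
Since $f$ is continuous, and $F$ is continuous at the points of $Z$, we can choose $\delta_i$ so small that
$$(1+|\partial\theta_i|)\,|f_i-f|\le2^{-i}\e/3\ \hbox{ on }S_i,\qquad|\partial f_i-F|\le\e/3\ \hbox{ on }Z\cap S_i.$$
Put $g_\e=\sum_i\theta_if_i$. This function is smooth and $|g_\e-f|\le\e$. As $\sum_i\partial\theta_i=0$,
$$\Big|\partial g_\e-\sum_i\theta_i\,\partial f_i\Big|=\Big|\sum_i(f_i-f)\,\partial\theta_i\Big|\le\e/3.$$
By (3.3) and convexity, $G_\e=\partial g_\e$ satisfies condition (a) of Proposition 2.1. In particular $g_\e\in C^{1,0}$. On $Z$ we have $|\partial g_\e-F|\le2\e/3$, so (3.2) gives condition (b). Proposition 2.1 now applies.
\eop

By Statements 3.2 and 3.3, the closure of the graph of $\partial$ is the set of pairs $(f,F)$ in which $f$ is a primitive of $F$. By Statement 3.1, $F=\partial f$ on a comeager set, so $f$ determines the class $F$. This proves that $\partial$ is preclosed and gives ii). Assertion i) follows from Statement 3.1.
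\eop

\section{Gradient in $C_{ae}$.}

Assertions i)--iii) below are Samborski's theorem. Assertion iv) is the description from which we deduce them.

\begin{Th}
\begin{enumerate}[i)]
\item The operator $\partial$ from $C^{1,0}\subset C_{ae}(X,\R)$ to $C_{ae}(X,\R^n)$ is preclosed. The domain $\Delta$ of its closure $\bd$ is contained in $\Delta_{cm}$. Every $f\in\Delta$ is locally Lipschitz, and $(\bd f)[x]=\partial_Cf(x)$ for every $x\in X$.
\item If $f,g\in\Delta$ and $\lambda\in\R$, then $\lambda f+g\in\Delta$ and $\bd(\lambda f+g)=\lambda\,\bd f+\bd g$.
\item If $f,g\in\Delta$, then $fg\in\Delta$ and $\bd(fg)=f\,\bd g+g\,\bd f$.
\item Let $F\in C_{ae}(X,\R^n)$. One has $f\in\Delta$ and $\bd f=F$ if and only if $f$ is a bounded locally Lipschitz function with $\partial f=F$ almost everywhere.
\end{enumerate}
\end{Th}

\pf i) and iv). Let $(f,F)$ belong to the closure of the graph of $\partial$ for the metric $r$. Since $s\le r$, it belongs to the closure for $s$. Thus $f\in\Delta_{cm}$ and $f$ is a primitive of $F$. By Statement 3.1, $f$ is locally Lipschitz, $F[x]=\partial_Cf(x)$ everywhere, and $\partial f=F$ at the continuity points of $F$, hence almost everywhere. In particular $f$ determines $F$. This proves i) and the ``only if'' part of iv).

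Conversely, let $f$ be bounded and locally Lipschitz with $\partial f=F$ almost everywhere. Let $C$ be the set of points at which $F$ is continuous and $\partial f$ exists and equals $F$. It has full measure, so it is a base of $F$. Take $x,y$ in a ball $B\subset X$. By Fubini's theorem, for almost every small $w\in\R^n$ the point $x+w+t(y-x)$ lies in $C\cap B$ for almost every $t\in[0,1]$. For such $w$,
$$f(y+w)-f(x+w)=\int_0^1\langle F(x+w+t(y-x)),y-x\rangle\,dt\le\max_{a\in F[B]}\langle a,y-x\rangle.$$
Letting $w\to0$ shows that $f$ is a primitive of $F$. Statement 3.3 gives $f\in\Delta$ and $\bd f=F$.

\medskip
ii) and iii). Put $F=\bd f$ and $G=\bd g$. The functions $\lambda f+g$ and $fg$ are bounded and locally Lipschitz. Almost everywhere their gradients are $\lambda F+G$ and $fG+gF$. These two maps are bounded and continuous almost everywhere, so iv) applies.
\eop

\begin{Rq}{\rm
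The domain $\Delta$ is also a sublattice. By ii), it suffices to show that $|f|\in\Delta$ for $f\in\Delta$. Put $F=\bd f$. Wherever $\partial f$ exists at a density point of $\{f=0\}$, it vanishes. So at almost every $x$, the map $F$ is continuous, $\partial f(x)=F(x)$, and either $f(x)\ne0$ or $F(x)=0$. At such a point, $({\rm sign}\,f)F$ is continuous and equals $\partial|f|$. Apply iv).}
\end{Rq}

\section*{Appendix. Sums and minima in $\Delta_{cm}$.}

Measure cannot be replaced by category in Theorem 4.1 ii) or in Remark 4.1. The example below is of a type known from the study of minimal Clarke subdifferentials, compare \cite{BM}. Theorem 3.1 ii) lets us carry it over to $\Delta_{cm}$.

Let $X=(0,1)$. Let $K\subset[0,1]$ be a perfect nowhere dense set of positive measure containing $0$ and $1$, and let $\chi(x)$ be the measure of $K\cap[0,x]$. Call the components of $X\setminus K$ {\sl gaps}. Let $\alpha$ be the nonnegative tent function with slopes $\pm1$ over the left half of each gap, and $0$ elsewhere. Define $\beta$ in the same way using the right halves.

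Let $f$ be one of $\chi+\alpha$, $\chi-\alpha$, $\chi+\beta$. We have $\chi'=0$ in the gaps and $\alpha'=\beta'=0$ almost everywhere on $K$, so $f$ is $1$-Lipschitz. Put $F=f'$ in the gaps away from the corners, and $F=0$ elsewhere. Then $F$ is continuous on a dense open set, so $F\in C_{cm}(X,\R)$. An open interval $B\subset X$ that meets $K$ contains a whole gap. Hence $F[B]=[-1,1]$, and (3.1) holds on $B$. On an interval that misses $K$, the function $f$ is piecewise affine and (3.1) holds again. By Theorem 3.1 ii), $f\in\Delta_{cm}$.

If $\chi$ were a primitive of some $G$, then $G$ would vanish on a base, by Statement 3.1. Then (3.1) would force $\chi$ to be constant, which it is not. So $\chi\notin\Delta_{cm}$, although
$$\chi=\tfrac12(\chi+\alpha)+\tfrac12(\chi-\alpha)=\min(\chi+\alpha,\chi+\beta).$$

\end{document}
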